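\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\W}{\mathcal W}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}

\begin{document}

\title{Adaptive Group Testing with Bounded Pools:\\ The Exact Aspect Ratio at Low Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive group testing at constant prevalence $p$ when no pool may contain more than $m$ items. For every $m\ge2$ and $p\le 2/(3m^2)$, we show that the optimal asymptotic number of tests per item for probabilistic small-error testing is exactly $(1+(m-1)p)/(m(1-p)^{m-1})$. In this range, locating the defectives costs fewer than two tests each, whereas zero-error testing requires more than $\log_2 m$. We also solve the small-error problem for $m=2$ at every prevalence, and show that for large $m$ the constant $2/3$ cannot be raised above $\mathrm e/4\approx0.68$.
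\end{abstract}

\section{Introduction}

In group testing, we must find the defective members of a population of $n$ items by testing pools of items. Each test reports only whether or not its pool contains a defective. The problem goes back to Dorfman's proposal for screening blood samples \cite{dorfman}, and is surveyed in \cite{survey}.

We work with \emph{adaptive} testing, where each pool may be chosen in the light of earlier outcomes, and in the \emph{linear regime}, where a fixed proportion $p=1-q$ of the items is defective. There are two standard criteria:
\begin{itemize}
\item \emph{Combinatorial zero-error testing:} There are exactly $k\sim pn$ defectives, and the algorithm must always find them.
\item \emph{Probabilistic small-error testing:} Items are defective independently with probability $p$, and the probability of a wrong answer must vanish as $n\to\infty$.
\end{itemize}

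Aldridge \cite{aldridge} analysed one algorithm, a variant of Hwang's \cite{hwang}, under both criteria. It tests $m$ unclassified items together, and after a positive outcome it extracts one defective by binary splitting. When $m$ is a power of $2$, the numbers of tests per item are
\begin{equation}\label{splitting}
\frac qm+(1+\log_2m)p \quad\text{and}\quad \frac{p}{1-q^m}+p\log_2m
\end{equation}
for zero error and small error respectively. With $m$ tuned to $p$, and so of order $1/p$, both are close to the counting bound $H(p)$, where $H$ is the binary entropy.

The parameter $m$ is also the size of the largest pool. In practice this is often capped well below $1/p$, because large pools dilute the samples. Both expressions in \eqref{splitting} then consist of about $1/m$ tests per item for screening, and about $\log_2m$ tests per defective for finding it within its pool. We ask whether the second cost is necessary: \emph{among all algorithms with pools of size at most $m$, must each defective cost $\log_2m$ tests?}

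Bounded pools have mainly been studied in the sparse regime $k=o(n)$. Gandikota, Grigorescu, Jaggi and Zhou \cite{GGJZ} considered nonadaptive designs. For adaptive testing, Gebhard \emph{et al.} \cite{gebhard} showed that $(1+\epsilon)n/m+k\log_2m$ tests suffice and that $(1-\epsilon)n/m$ do not, which leaves the cost per defective open. In the combinatorial model, pools of at most two items are treated in \cite{FKW}, and pools of one fixed size in \cite{CSZ}. In the probabilistic model, Ungar \cite{ungar} proved that individual testing minimises the mean number of tests when $p\ge(3-\sqrt5)/2$, and the optimum within the class of nested algorithms is well understood \cite{sobel,zaman}. We know of no earlier determination of the small-error optimum for bounded pools at a prevalence where pooling helps.

The answer to our question depends on the criterion. Our main results, for any $m\ge2$, are these:
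\begin{itemize}
\item For zero error and $p\le1/(2m)$, the logarithm is necessary. (Theorem \ref{thm:zero})
\item For small error and $p\le2/(3m^2)$, it is not. The optimal number of tests per item is exactly $(q/m+p)/q^{m-1}$, which is less than $q/m+2p$. (Theorem \ref{thm:main})
\item For $m=2$, we find the small-error optimum for every $p$. (Theorem \ref{thm:pairs})
\item For $m\to\infty$ and $p=m^{-\theta+o(1)}$ with $\theta>1$, the small-error cost per defective tends to $\lceil\theta/(\theta-1)\rceil$, provided $\theta/(\theta-1)$ is not an integer. (Theorem \ref{thm:large})
\end{itemize}

Our algorithm fills every follow-up test with fresh items. Mixing suspect items with fresh ones is an old idea \cite{sobel}, used also by Allemann \cite{allemann}. The closest algorithms we know are those of Brier \emph{et al.} \cite{brier}, whose procedures $\mathcal M_3$ and $\mathcal M_{4,n}$ settle the members of a positive pool one at a time through further pooled tests. Those procedures are measured against the counting bound. Most of our work goes into a converse that meets our algorithm exactly and holds for all adaptive algorithms with bounded pools.

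\section{Definitions and main results}

As in \cite{aldridge}, the \emph{aspect ratio} of an algorithm using $T$ tests is $A=T/n$, and its \emph{rate} is $H(p)/A$. Throughout, $m\ge2$, $0<p<1$ and $q=1-p$. An \emph{$m$-algorithm} is an adaptive algorithm whose pools all have at most $m$ items. We take algorithms to be deterministic, since the random choices of a randomised algorithm can be fixed at their best values. An algorithm is \emph{exact} if it is correct for every defective set $\K\subseteq\{1,\dots,n\}$.

\begin{definition}
The optimal \emph{zero-error}, \emph{average-case} and \emph{small-error} aspect ratios $A^0_m(p)$, $\bar A_m(p)$ and $A_m(p)$ are the infima of those $A$ for which the following respectively hold for all large $n$.
\begin{itemize}
\item Some $m$-algorithm finds every defective set of size $k$ within $An$ tests. This is required for each sequence $k=k(n)$ with $k/n\to p$.
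\item In the probabilistic model, some exact $m$-algorithm has mean number of tests $\bar T\le An$.
\item In the probabilistic model, some $m$-algorithm uses at most $An$ tests and has error probability $o(1)$.
\end{itemize}
\end{definition}

We show in Lemma \ref{lem:equal} that $\bar A_m(p)=A_m(p)$, so our small-error results are also average-case results.

\begin{theorem}\label{thm:zero}
If $p\le1/(2m)$, then
\[ \frac qm+(\log_2m+0.528)p\le A^0_m(p)\le\frac qm+(\lceil\log_2m\rceil+1)p . \]
\end{theorem}

So when $m$ is a power of $2$, binary splitting is within half a test per defective of the zero-error optimum in this range. For the small-error problem, put
\[ A^*_m(p)=\frac{q/m+p}{q^{m-1}}=\frac{1+(m-1)p}{m(1-p)^{m-1}} . \]

\begin{theorem}\label{thm:main}
We have $A_m(p)\le A_m^*(p)$ if
\begin{equation}\label{condU}
A^*_m(p)<\frac qm+2p .
\end{equation}
We have $A_m(p)\ge A^*_m(p)$ if
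\begin{equation}\label{condL}
mp\big(1+(m-1)q\big)\le q ,
\end{equation}
and then every exact $m$-algorithm has $\bar T\ge A^*_m(p)n$, for every $n$. Both conditions hold when $p\le2/(3m^2)$, so $A_m(p)=A_m^*(p)$ for all such $p$.
\end{theorem}

For $m=2,3,4,5$, both conditions in fact hold up to $p=0.219$, $0.106$, $0.059$, $0.035$. Table \ref{tab} gives some values.

\begin{table}
\caption{Small-error aspect ratios with pools of size at most $m$}\label{tab}
\centering
\begin{tabular}{ccccc}
\hline
$m$ & $p$ & $\max\{H(p),1/m\}$ & Optimum & Splitting \eqref{splitting}\\
\hline
2 & 0.1 & 0.5000 & 0.6111 & 0.6263\\
4 & 0.05 & 0.2864 & 0.3353 & 0.3696\\
8 & 0.01 & 0.1250 & 0.1435 & 0.1594\\
16 & 0.0025 & 0.0625 & 0.0673 & 0.0737\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:pairs}
For pools of at most two items,
\[ A_2(p)=\begin{cases}
\frac12+\frac pq & \text{if } p\le\frac{5-\sqrt{17}}4,\\[3pt]
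p+\frac1{1+q} & \text{if } \frac{5-\sqrt{17}}4\le p\le\frac{3-\sqrt5}2,\\[3pt]
1 & \text{if } p\ge\frac{3-\sqrt5}2 .
\end{cases} \]
\end{theorem}

The middle expression is the aspect ratio of the algorithm of \cite{aldridge} with $m=2$.

Our last result shows that for large $m$ the range in Theorem \ref{thm:main} is within $2\%$ of the best possible, and describes what happens at higher prevalence. The limit $n\to\infty$ is taken first, in the definition of $A_m(p)$.

\begin{theorem}\label{thm:large}
Let $m\to\infty$.
\begin{enumerate}
\item[a)] If $p=c/m^2$ for a constant $c>\mathrm e/4$, then $A_m(p)>A^*_m(p)$ for all large $m$.
\item[b)] If $p=m^{-\theta+o(1)}$, where $\theta>1$ is fixed and $\theta/(\theta-1)$ is not an integer, then
\[ A_m(p)=\frac qm+\left(\left\lceil\frac\theta{\theta-1}\right\rceil+o(1)\right)p . \]
\end{enumerate}
\end{theorem}

The ratio $\theta/(\theta-1)$ also appears in the nonadaptive converse of \cite{GGJZ}, where it multiplies the leading term $n/m$.

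\section{Algorithm}

Binary splitting leaves most of the room in its follow-up pools unused. We arrange instead that every negative test clears $m$ new items. We keep a \emph{stock} of items about which nothing is known, initially all of them, and use the following recursive procedure.

\begin{algorithm}\label{alg:decide}
To \emph{decide} an item $i$ that is not in the stock:
\begin{enumerate}
\item Remove $m-1$ items $j_1,\dots,j_{m-1}$ from the stock, and call them the \emph{padding}. Test $i$ together with the padding.
\item If the test is negative, declare all $m$ items nondefective and return.
\item If the test is positive, decide $j_1,j_2,\dots$ in order, stopping as soon as one is declared defective.
\begin{enumerate}
\item If none is, declare $i$ defective and return.
\item If $j_l$ is, put $j_{l+1},\dots,j_{m-1}$ back in the stock and go to step 1 with the same item $i$.
\end{enumerate}
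\end{enumerate}
\end{algorithm}

\begin{algorithm}\label{alg:main}
Remove one item from the stock and decide it. Call this a \emph{pass}, and perform passes repeatedly. If the stock is ever too small for a requested removal, test all unclassified items individually and halt.
\end{algorithm}

By induction on the order in which they are made, all declarations are correct. The danger is that the recursion keeps growing until it exhausts the stock. We will see that \eqref{condU} prevents this in the probabilistic model. A version for higher prevalences is given in Section \ref{sec:general}.

\section{Worst-case analysis and zero-error aspect ratio}

Padding relies on the stock being mostly nondefective. In the worst case, the defectives can all lie among the last items to be tested, and a standard adversary argument makes this precise.

\begin{IEEEproof}[Proof of Theorem \ref{thm:zero}]
The upper bound is the analysis of \cite{aldridge}: each round either clears $m$ items in one test, or finds a defective in at most $1+\lceil\log_2m\rceil$ tests.

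For the lower bound, let $u=1-2^{-1/m}$, so that $1/(2m)<u\le(\ln2)/m$. Put $n'=\lceil k/u\rceil$, which satisfies $k<n'\le n$ for large $n$. Answer the first $\lfloor(n-n')/m\rfloor$ tests negatively. At least $n'$ items remain untested, and any $k$ of them could be the defective set. Hence
\[ T\ge\left\lfloor\frac{n-n'}m\right\rfloor+\log_2\binom{n'}k \]
in the worst case. Since $H(u)=u\log_2(1/u)+(1-u)/m$,
\[ A^0_m(p)\ge\frac1m\Big(1-\frac pu\Big)+\frac puH(u)=\frac qm+p\log_2\frac1u . \]
Finally, $\log_2(1/u)\ge\log_2m-\log_2\ln2>\log_2m+0.528$.
\end{IEEEproof}

\section{Average-case analysis and small-error aspect ratio}

From now on we use the probabilistic model. We write $\mu(\K)=p^{|\K|}q^{n-|\K|}$ and $\rho=p/q$, and we write $\K+j$ and $\K-j$ for adding and removing an item.

\subsection{Achievability}\label{sec:ach}

Suppose first that the stock is unlimited. For the analysis, we \emph{expose} the status of the first item of each pass when it is chosen. At each test, we expose the statuses of the padding items in order, stopping at the first defective if there is one. The exposed statuses determine all outcomes. Only exposed items are decided, each at most once, and only unexposed items go back to the stock. So, given the past, each padding consists of independent items that are defective with probability $p$. A completed pass classifies exactly the items it exposes.

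Let $F$ be the expected number of tests in a pass, and $G$ the expected number of items it exposes.

\begin{lemma}\label{lem:pass}
If $F<\infty$, then $A_m(p)\le F/G$.
\end{lemma}

\begin{IEEEproof}
Let pass $l$ use $\tau_l$ tests and classify $\gamma_l\ge1$ items. The pairs $(\tau_l,\gamma_l)$ are independent and identically distributed, with finite means $F$ and $G$. The algorithm on $n$ items agrees with the unlimited version until the stock runs short, say in pass $N$, and $\gamma_1+\dots+\gamma_{N-1}\le n$. By the law of large numbers, $N\le(1+o(1))n/G$ and $\tau_1+\dots+\tau_N\le(1+o(1))nF/G$ with probability tending to $1$.

At most $m\tau_N+m$ items are left for individual testing. This is $o(n)$ in probability, because $N\le n+1$ and the $\tau_l$ have finite mean. So stopping after $(F/G+\epsilon)n$ tests causes an error with probability $o(1)$, for any $\epsilon>0$.
\end{IEEEproof}

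\begin{proposition}\label{prop:ach}
If \eqref{condU} holds, then $F<\infty$ and $F/G=A_m^*(p)$.
\end{proposition}

\begin{IEEEproof}
Call a test \emph{spoiled} if its padding contains a defective, and put $Q=q^{m-1}$. Given the past, a test is unspoiled with probability $Q$, and on average it exposes $1-Q$ defectives and $q(1-Q)/p$ nondefectives.

Cut a pass off after $t$ tests, and let $F_t$ be the expected number of tests performed. On average, the shortened pass has $QF_t$ unspoiled tests and exposes $pG_t$ defectives and $qG_t$ nondefectives, where
\[ G_t=1+\frac{1-Q}p\,F_t . \]

An unspoiled negative test clears $m$ exposed nondefectives, none of which is tested again. An unspoiled positive test is the last test of the exposed defective being decided. Therefore
\begin{equation}\label{count}
QF_t\le\Big(\frac qm+p\Big)G_t .
\end{equation}
Condition \eqref{condU} rearranges to $(q/m+p)(1-Q)/p<Q$. So \eqref{count} bounds $F_t$ uniformly in $t$, and $F<\infty$.

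In a completed pass, every exposed nondefective lies in exactly one negative test, and every exposed defective in exactly one unspoiled positive test. The same count now gives the equality $QF=(q/m+p)G$.
\end{IEEEproof}

\subsection{Small error and average case}

Consider the run of an algorithm on a defective set $\K$. The \emph{trace} of a test is the set of defectives in its pool. A test is \emph{pivotal} for $j$ if its trace is $\{j\}$. An item is \emph{cleared} once it has appeared in a negative test.

For $j\in\K$, the runs on $\K$ and $\K-j$ agree until the first pivotal test of $j$, which clears $j$ in the run on $\K-j$. So an exact algorithm clears every nondefective and gives every defective a pivotal test. This is the usual observation about disguised items; see, for example, \cite{individual}.

\begin{lemma}\label{lem:equal}
We have $\bar A_m(p)=A_m(p)$.
\end{lemma}

\begin{IEEEproof}
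To see that $A_m\le\bar A_m$, run an exact algorithm separately on blocks of a large fixed size, and apply the law of large numbers.

Conversely, take an $m$-algorithm with at most $An$ tests and error probability $\delta=o(1)$. Let $U$ be the number of nondefectives it leaves uncleared. If $j\notin\K$ is uncleared, the algorithm errs on $\K$ or on $\K+j$. Summing over $j$ gives $\min\{1,\rho\}\,\E U\le\delta n$, so $\E U=o(n)$. The expected number of defectives with no pivotal test is $\rho\,\E U$.

Now test individually each item that appeared in more than $\Delta$ tests. There are at most $mAn/\Delta$ of these. If a defective has a pivotal test but its status is still uncertain, that test contains an uncleared nondefective which appeared in at most $\Delta$ tests. So there are at most $\Delta U$ such defectives. Testing all uncertain items individually gives an exact algorithm with
\[ \bar T\le An+mAn/\Delta+(1+\rho+\Delta)\,\E U . \]
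This is $An+o(n)$ if $\Delta\to\infty$ slowly enough.
\end{IEEEproof}

\subsection{Converse}

The following bound treats $\alpha$ as the price of a nondefective and $\beta$ as the price of a defective.

\begin{proposition}\label{prop:conv}
Let $\alpha\in\mathbb R$ and $\beta\ge1$, and put $g_s=\max\{\beta-q^{1-s},0\}$. Suppose that
\begin{equation}\label{C1}
\alpha sq^s+\beta pq^{s-1}+sq^sg_s\le1\quad\text{for }1\le s\le m,
\end{equation}
and that
\begin{equation}\label{C2}
(\beta-1)(m-1)\le1,\quad(\beta-1)(m-1)^2\rho\le2-\beta .
\end{equation}
Then every exact $m$-algorithm has $\bar T\ge(\alpha q+\beta p)n$.
\end{proposition}

The plan is to hand out these prices as credit to the tests, and to show that on average a test earns at most $1$. The obstacle is a small pool that is nearly certain to be positive, which can earn up to $\beta$. Lemma \ref{lem:excess} shows that such gains are paid for by waste elsewhere in the decision tree.

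Fix an exact $m$-algorithm, viewed as a decision tree. By deleting cleared items from pools and skipping tests whose outcomes are already implied, we may assume that
\begin{itemize}
\item no pool contains a previously cleared item, and
\item both outcomes of every test are possible.
\end{itemize}
We say that $\K$ \emph{reaches} a test $v$ if the run on $\K$ passes through that node of the tree. If $\K$ reaches $v$, then:
\begin{enumerate}
\item[(R1)] $\K+h$ reaches $v$, for any $h$ not cleared before $v$;
\item[(R2)] for $\mathcal J\subseteq\K$, the set $\K\setminus\mathcal J$ reaches $v$ if and only if no positive test before $v$ has its trace inside $\mathcal J$.
\end{enumerate}

Let $v$ have a pool of size $s$, and let $\Y$ be a set of items outside that pool. The \emph{cell} $(v,\Y)$ is the family of defective sets that reach $v$ and agree with $\Y$ outside the pool. Its \emph{size} is $s$ and its \emph{weight} is $w=p^{|\Y|}q^{n-s-|\Y|}$. It is \emph{open} if $\Y$ itself reaches $v$, and \emph{closed} otherwise. The probabilities of all the cells sum to $\bar T$.

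\begin{lemma}\label{lem:last}
For each cell $(v,\Y)$, there is at most one $j$ in the pool such that $\Y+j$ reaches $v$ and $v$ is the last pivotal test of $j$ in the run on $\Y+j$.
\end{lemma}

\begin{IEEEproof}
Suppose $i\ne j$ are in the pool, and $\Y+i$ and $\Y+j$ both reach $v$. Both make $v$ positive, so their runs first differ at a later test. Say it is negative for $\Y+i$ and positive for $\Y+j$. Its pool then misses $\Y$ and contains $j$, so it is a later pivotal test for $j$.
\end{IEEEproof}

Call a test \emph{double} if its trace has exactly two items, and both have had a pivotal test earlier in the run. Let $D$ be the expected number of double tests, and $M$ the expected number of defectives with at least three pivotal tests. Finally, let
\[ X=\sum_{(\K,j)}\mu(\K)\,g_s , \]
where the sum is over pairs in which $j\in\K$ has exactly two pivotal tests, and $s$ is the pool size of the second.

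\begin{lemma}\label{lem:credit}
If \eqref{C1} holds, then
\[ (\alpha q+\beta p)n+D+(2-\beta)M\le\bar T+X-\sum_{\text{open cells}}wsq^sg_s . \]
\end{lemma}

\begin{IEEEproof}
In each run, award credit as follows.
\begin{itemize}
\item A negative test earns $\alpha$ for each item in its pool.
\item If a defective has one or two pivotal tests, the last of them earns $\beta$.
\item If a defective has three or more pivotal tests, each but the first earns $1$.
\item A double test earns $1$.
\end{itemize}
Each nondefective is cleared exactly once and each defective has a pivotal test. So the expected total credit is at least the left-hand side of the claim. We now compare the probability of each cell $(v,\Y)$ with the expected credit that $v$ earns on it.

\emph{Open cells.} By (R1), the cell has probability $w$. By (R2), $v$ is never double on this cell, and whenever it is pivotal it is the first pivotal test of its defective. It then earns credit only if it is also the last. By Lemma \ref{lem:last} and \eqref{C1}, the expected credit is at most
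\[ w(\alpha sq^s+\beta pq^{s-1})\le w-wsq^sg_s . \]

\emph{Closed cells.} Here $v$ is always positive. Let $\mathcal J$ be the set of items $j$ in the pool for which $\Y+j$ reaches $v$, and let $t=|\mathcal J|$. If $v$ is double for $\Y+i+j$, then $i,j\notin\mathcal J$ by (R2). So the double tests occur on the part of the cell where $\mathcal J$ contains no defective. No other credit is earned there, and so credit is at most probability on that part.

If $t\ge1$, then by (R1) the rest of the cell has probability
\[ w(1-q^t)=wp\sum_{l=0}^{t-1}q^l\ge wpq^{s-1}\big(q^{1-s}+t-1\big), \]
as $t\le s$. Credit is earned there only on the $t$ sets $\Y+j$ with $j\in\mathcal J$, each of probability $wpq^{s-1}$. On these sets $v$ is not a first pivotal test, by (R2). So each earns $1$, unless $v$ is the second and last pivotal test of $j$, when it earns $\beta$. By Lemma \ref{lem:last}, that happens for at most one $j$. Credit therefore exceeds probability by at most $\mu(\Y+j)g_s$ if there is such a $j$, and does not exceed it otherwise. These excesses sum to at most $X$.
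\end{IEEEproof}

\begin{lemma}\label{lem:excess}
We have
\[ X\le\sum_{\text{open cells}}wsq^sg_s+(\beta-1)\big((m-1)D+(m-1)^2\rho M\big). \]
\end{lemma}

\begin{IEEEproof}
Take a defective set $\W$ and an item $j\in\W$, and let $v$ be the first pivotal test of $j$ in the run on $\W$. Call $h\in\W-j$ a \emph{partner} of $j$ if some test before $v$ has trace $\{j,h\}$, and $h$ has no pivotal test before $v$. Write $d(\W,j)$ for the number of partners and $s(\W,j)$ for the pool size of $v$.

\emph{Step 1: Counting by partners.} Let $(\K,j)$ be a term of $X$, and let $v_1$ and $v$ be the two pivotal tests of $j$, in that order. The test $v$ is not certain to be positive. So the pool of $v_1$ contains an item $h$ that is neither cleared before $v$ nor in the pool of $v$. Choose one such $h$. Then $h\ne j$, and hence $h\notin\K$.

By (R1), $\W=\K+h$ reaches $v$. In the run on $\W$, the trace of $v_1$ is $\{j,h\}$, so $v$ is the first pivotal test of $j$. Also, $h$ has no pivotal test before $v$, since $\W-h$ reaches $v$. Thus $h$ is a partner of $j$. The map $(\K,j)\mapsto(\W,j,h)$ is injective, and $\mu(\K)=\mu(\W)/\rho$. Using $d\le1+\binom d2$ and $0\le g_s\le\beta-1$, we get
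\begin{equation}\label{split}
X\le\frac1\rho\sum_{(\W,j)}\mu(\W)g_{s(\W,j)}+\frac{\beta-1}\rho\,\Sigma ,
\end{equation}
where
\[ \Sigma=\sum_{(\W,j)}\mu(\W)\binom{d(\W,j)}2 . \]
By (R2), the pairs $(\W,j)$ correspond bijectively to choices of an open cell $(v,\W-j)$ and an item $j$ of its pool. Each has $\mu(\W)/\rho=wq^s$. So the first term of \eqref{split} equals $\sum_{\text{open}}wsq^sg_s$.

It remains to bound $\Sigma$, which sums $\mu(\W)$ over triples $(\W,j,\{h,h'\})$ in which $h$ and $h'$ are distinct partners of $j$. Let $v$ again be the first pivotal test of $j$ in the run on $\W$. None of $j,h,h'$ has a pivotal test before $v$ in that run.

\emph{Step 2: Triples where no test before $v$ has trace $\{h,h'\}$.} By (R2), $\Z=\W-h-h'$ reaches $v$. In the run on $\Z$, the item $j$ has at least three pivotal tests: the tests that had traces $\{j,h\}$ and $\{j,h'\}$, and $v$.

We claim that each pair $(\Z,j)$ arises from at most $(m-1)^2$ triples. Any test before $v$ that is pivotal for $j$ under $\Z$ contains $h$ or $h'$, since it is not pivotal under $\W$. So the first pivotal test of $j$ under $\Z$ contains one of them, which we name $h$. There are at most $m-1$ choices for it. The first pivotal test of $j$ under $\Z$ that omits $h$ also comes before $v$, since the test with former trace $\{j,h'\}$ omits $h$. It must contain $h'$, which gives at most $m-1$ choices again. Then $\W=\Z+h+h'$ is determined.

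As $\mu(\W)=\rho^2\mu(\Z)$, these triples contribute at most $(m-1)^2\rho^2M$ to $\Sigma$.

\emph{Step 3: The other triples.} Now each of the three pairs in $\{j,h,h'\}$ is the trace of a test before $v$. Take the earliest such test for each pair, and let $v'$ be the latest of these three. Write its trace as $\{a,b\}$ with $a<b$, and let $c$ be the third item. By (R2), $\Z=\W-c$ reaches $v$. Under $\Z$, the tests with former traces $\{a,c\}$ and $\{b,c\}$ are pivotal for $a$ and $b$, and they precede $v'$. So $v'$ is double.

Each pair $(\Z,v')$ arises from at most $m-1$ triples. Indeed, it determines $a$ and $b$. The first pivotal test of $a$ under $\Z$ precedes $v$ and is not pivotal under $\W$, so it contains $c$. This leaves at most $m-1$ choices for $c$. Then $\W=\Z+c$ is determined, and $j$ is whichever of $a,b,c$ is first to have a pivotal test under $\W$.

As $\mu(\W)=\rho\mu(\Z)$, these triples contribute at most $(m-1)\rho D$ to $\Sigma$. Substituting both contributions into \eqref{split} proves the lemma.
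\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:conv}]
By \eqref{C2}, the last term in Lemma \ref{lem:excess} is at most $D+(2-\beta)M$. Substitute the resulting bound on $X$ into Lemma \ref{lem:credit}.
\end{IEEEproof}

\subsection{Exact aspect ratios}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Lemma \ref{lem:pass} and Proposition \ref{prop:ach}.

For the lower bound, assume \eqref{condL}, and take $\beta=q^{1-m}$ and $\alpha=\beta/m$. Then $\alpha q+\beta p=A^*_m(p)$. Writing $l=m-s$, the left side of \eqref{C1} equals $q^{-l}(1+sq-lq/m)-sq$. So \eqref{C1} is equivalent to
\[ (1+sq)(1-q^l)\le lq/m . \]
This is trivial for $l=0$. For $l\ge1$, its left side is at most $(1+(m-1)q)lp$, so it follows from \eqref{condL}.

Condition \eqref{condL} also implies $p\le1/m^2$. Hence $(m-1)^2\rho<1$, and $q^{m-1}\ge1-(m-1)/m^2$, which gives
\[ \beta-1\le\frac{m-1}{m^2-m+1}\le\frac1m\le\frac12 . \]
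Both parts of \eqref{C2} follow. Proposition \ref{prop:conv} and Lemma \ref{lem:equal} give the lower bound.

Finally, let $p\le2/(3m^2)$. Then $m^2p\le2/3\le q$, which gives \eqref{condL}. Condition \eqref{condU} is equivalent to
\[ (m-1)\ln\frac1q<\int_{(m-1)p}^{(2m-1)p}\frac{\mathrm dx}{1+x} . \]
The left side is at most $(m-1)p/q$. By convexity, the right side is at least $mp/(1+(3m/2-1)p)$. So it is enough that $p(3m^2-3m+2)<2$, and this holds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:pairs}]
For $m=2$, condition \eqref{condU} reads $p<1/3$, and \eqref{condL} reads $p\le(5-\sqrt{17})/4$. So Theorem \ref{thm:main} gives the first case.

In the second case, the upper bound is the small-error expression in \eqref{splitting}, proved in \cite{aldridge}. For the lower bound, take
\[ \beta=2-\frac1{q(1+q)},\qquad\alpha=\frac{1+q-\beta}q . \]
The two limits on $p$ say that $q^2+q\ge1$ and $2q^2+q\le2$, or equivalently that $1\le\beta\le1/q$. Thus $g_1=\beta-1$ and $g_2=0$, and \eqref{C1} holds with equality for $s=1,2$. Also $\beta-1\le p/q\le q$, which gives both parts of \eqref{C2}, as $1+\rho=1/q$. Proposition \ref{prop:conv} yields the bound $\alpha q+\beta p=p+1/(1+q)$.

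The third case is due to Ungar \cite{ungar}. It also follows by taking $\alpha=\beta=1$, for which \eqref{C1} reduces to $q^2+q\le1$. In each case Lemma \ref{lem:equal} transfers the lower bound to $A_2(p)$.
\end{IEEEproof}

\section{Large pools at higher prevalence}

\subsection{General algorithm}\label{sec:general}

When $p$ is much larger than $1/m^2$, deciding the padding one item at a time makes the recursion grow too quickly. We decide blocks of items instead, at the price of more positive tests. Fix an integer $r\ge2$ and let $b=\lceil m^{1/(r-1)}\rceil$.

\begin{algorithm}\label{alg:general}
To decide whether a set $\mathcal B$ with $1\le|\mathcal B|\le m-1$ contains a defective:
\begin{enumerate}
\item Test $\mathcal B$ together with a padding of $m-|\mathcal B|$ items removed from the stock.
\item If the test is negative, declare all $m$ items nondefective and answer no.
\item If the test is positive, search the padding in $r-1$ levels, starting with the whole padding as the current set. At level $l$, split the current set into at most $b$ consecutive blocks of size at most $b^{r-1-l}$. Decide these in order until one answers yes, and make that block the current set.
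\begin{enumerate}
\item If every block at level $1$ answers no, answer yes.
\item Otherwise, the search ends at the first defective of the padding. Declare it defective, put the items after it back in the stock, and go to step 1.
\end{enumerate}
\end{enumerate}
\end{algorithm}

We use this in Algorithm \ref{alg:main}, classifying the first item of each pass by deciding the set that contains only that item.

\begin{proposition}\label{prop:general}
If $r^2bmp<1$, then $A_m(p)\le q/m+rp$.
\end{proposition}

\begin{IEEEproof}
Expose statuses as in Section \ref{sec:ach}. Every set that is decided either consists of exposed nondefectives or contains an exposed defective. So the exposed statuses again determine all outcomes, and Lemma \ref{lem:pass} holds with the same proof.

Each exposed defective accounts for at most one spoiled test, namely the one that exposed it. It also lies in at most $r-1$ decided sets, each of which has at most one unspoiled test. This covers all positive tests, so there are at most $r$ for each exposed defective.

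Cut a pass off after $t$ tests, and suppose it has $\Phi$ spoiled tests. It has exposed at most $\Phi+1$ defectives, and so has at most $r(\Phi+1)$ positive tests. Each of these directly starts at most $(r-1)b$ decisions, and each decision has at most one negative test of its own. So the number of tests is at most $1+r^2b(\Phi+1)$. Since $\E\Phi\le mpF_t$, the hypothesis bounds $F_t$ uniformly in $t$. Thus $F<\infty$.

By Wald's identity, a complete pass exposes on average $qG$ nondefectives and $pG$ defectives. Each negative test clears $m$ new items, so $F\le(q/m+rp)G$.
\end{IEEEproof}

\subsection{Converse}

When positive tests are rare, there are few possible outcome sequences. De Bonis \cite{debonis} used counting of this kind to bound the number of positive tests. We need a version conditioned on part of the defective set.

\begin{lemma}\label{lem:entropy}
Consider an exact algorithm, and let $\cS$ be a random subset of $\K$. Let $L$ be the number of positive tests whose trace lies inside $\cS$. If $\bar T\le an$ and $\E L\le\ell n$, where $0<\ell\le a$, then
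\[ H(\K\mid\K\setminus\cS)\le\ell n\log_2\frac{\mathrm ea}\ell . \]
\end{lemma}

\begin{IEEEproof}
Let $\xi_t$ indicate that the $t$th test takes place and is counted by $L$. The $t$th test is positive exactly when its pool meets $\K\setminus\cS$ or $\xi_t=1$. So $\K\setminus\cS$ and $\xi_1,\dots,\xi_{t-1}$ determine whether $T\ge t$, and $\K\setminus\cS$ with all the $\xi_t$ determines $\K$. By the chain rule and concavity,
\[ H(\K\mid\K\setminus\cS)\le\sum_t\mathbb P(T\ge t)\,H\Big(\frac{\E\xi_t}{\mathbb P(T\ge t)}\Big)\le\bar T\,H\Big(\frac{\E L}{\bar T}\Big). \]
Now use $H(x)\le x\log_2(\mathrm e/x)$, and the fact that $x\log_2(\mathrm ea/x)$ is increasing for $x\le a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:large}]
By Lemma \ref{lem:equal}, it suffices to prove the lower bounds for exact $m$-algorithms. These use at least $qn/m$ negative tests on average, and hence at most $\bar T-qn/m$ positive tests.

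a) Suppose that $A_m(p)\le A^*_m(p)$ for arbitrarily large $m$. Apply Lemma \ref{lem:entropy} with $\cS=\K$ and $\ell=a-q/m$, and let $a$ decrease to $A^*_m(p)$. This gives $H(p)\le\ell\log_2(\mathrm ea/\ell)$, where
\[ a=\frac{1+O(1/m)}m,\qquad\ell=\big(2+O(1/m)\big)p . \]
Since $H(p)=p\log_2(\mathrm e/p)+O(p^2)$, dividing by $p$ gives
\[ \log_2\frac{\mathrm em^2}c\le2\log_2\frac{\mathrm em}{2c}+o(1). \]
Hence $c\le\mathrm e/4$, a contradiction.

b) Let $r=\lceil\theta/(\theta-1)\rceil$. As $r>\theta/(\theta-1)$, we have $\theta>1+1/(r-1)$. So $r^2bmp\to0$, and Proposition \ref{prop:general} gives the upper bound.

For the lower bound, we may assume $\bar T\le an$ with $a=q/m+rp$. There are then at most $rpn$ positive tests on average. Let $\phi pn$ be the expected number of defectives with fewer than $r$ pivotal tests. Then
\[ \bar T\ge\Big(\frac qm+r(1-\phi)p\Big)n , \]
so it is enough to show that $\phi\to0$ as $m\to\infty$, uniformly in $n$ and in the algorithm.

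Fix $0<\eta\le1/2$. Form $\cS$ by including each defective with fewer than $r$ pivotal tests independently with probability $\eta$. A trace with two or more items lies inside $\cS$ with probability at most $\eta^2$. So $\E L\le\lambda pn$, where
\[ \lambda=(r-1)\eta\phi+r\eta^2\in[r\eta^2,r]. \]
On the other hand, $\E|\K\setminus\cS|=(p-\eta\phi p)n$. Subadditivity and concavity of entropy give
\[ H(\K\mid\K\setminus\cS)\ge nH(p)-nH(p-\eta\phi p)\ge\eta\phi pn\log_2\frac qp . \]
Lemma \ref{lem:entropy} now yields $\eta\phi\log_2(q/p)\le\lambda\log_2(\mathrm ea/(\lambda p))$. Since $a\sim1/m$, dividing by $\eta\log_2m$ gives
\[ \phi\,\big(\theta-(r-1)(\theta-1)\big)\le r\eta(\theta-1)+o(1), \]
where the error term does not depend on $n$ or on the algorithm. The coefficient of $\phi$ is positive, because $r-1<\theta/(\theta-1)$. As $\eta$ was arbitrary, $\phi\to0$.
\end{IEEEproof}

For $m\ge3$, we have not determined the exact value of $A_m(p)$ between the range of Theorem \ref{thm:main} and Ungar's cutoff.

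\begin{thebibliography}{99}

\bibitem{dorfman} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol. 14, no. 4, pp. 436--440, 1943.

\bibitem{survey} M. Aldridge, O. Johnson, and J. Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol. 15, 2019. arXiv:1902.06002.

\bibitem{aldridge} M. Aldridge, ``Rates of adaptive group testing in the linear regime,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019. arXiv:1901.09687.

\bibitem{hwang} F. K. Hwang, ``A method for detecting all defective members in a population by group testing,'' \emph{J. Amer. Statist. Assoc.}, vol. 67, no. 339, pp. 605--608, 1972.

\bibitem{GGJZ} V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou, ``Nearly optimal sparse group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019. arXiv:1708.03429.

\bibitem{gebhard} O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett, and N. Tan, ``Near-optimal sparsity-constrained group testing: Improved bounds and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022. arXiv:2004.11860.

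\bibitem{FKW} P. Fischer, N. Klasner, and I. Wegener, ``On the cut-off point for combinatorial group testing,'' \emph{Discrete Appl. Math.}, vol. 91, pp. 83--92, 1999.

\bibitem{CSZ} D. Cariolaro, Z. Shen, and Y. Zhang, ``Group testing with pools of fixed size,'' 2014. arXiv:1407.3631.

\bibitem{ungar} P. Ungar, ``The cutoff point for group testing,'' \emph{Comm. Pure Appl. Math.}, vol. 13, pp. 49--54, 1960.

\bibitem{sobel} M. Sobel and P. A. Groll, ``Group testing to eliminate efficiently all defectives in a binomial sample,'' \emph{Bell Syst. Tech. J.}, vol. 38, no. 5, pp. 1179--1252, 1959.

\bibitem{zaman} N. Zaman and N. Pippenger, ``Asymptotic analysis of optimal nested group-testing procedures,'' \emph{Probab. Engrg. Inform. Sci.}, vol. 30, 2016.

\bibitem{allemann} A. Allemann, ``An efficient algorithm for combinatorial group testing,'' in \emph{Information Theory, Combinatorics, and Search Theory}. Springer, 2013, pp. 569--596.

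\bibitem{brier} \'E. Brier, M. Dervishi, R. G\'eraud-Stewart, D. Naccache, and O. Yifrach-Stav, ``Near-optimal pool testing under urgency constraints,'' 2021. arXiv:2106.10971.

\bibitem{individual} M. Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 4, pp. 2058--2061, 2019.

\bibitem{debonis} A. De Bonis, ``Constraining the number of positive responses in adaptive, non-adaptive, and two-stage group testing,'' \emph{J. Comb. Optim.}, vol. 32, 2016. arXiv:1606.03200.

\end{thebibliography}

\end{document}
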